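# Sharp Limits of Learning-Rate Scheduling for the Straight-Through Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ichikawa, Kashiwamura and Sakata found that a high-dimensional linear model trained with the straight-through estimator (STE) settles above the error of the best quantized model, even at a vanishing constant learning rate. We determine how much of this gap a learning-rate schedule can remove. We use their limiting stochastic differential equation, without the isotropy assumption. With $\tau$ samples per parameter and teacher weights drawn from a density, the least excess error over all bounded schedules is $(C_\star+o(1))/\log^2\tau$, with $C_\star$ explicit. Excess error $\epsilon$ therefore costs $\exp(\Theta(\epsilon^{-1/2}))$ samples per parameter. For a single-valued teacher we find the exact optimal exponent. Slow geometric decay attains both limits. In contrast, STE trained on a grid shifted by half a step reaches the best model on the original grid at rate $O(1/\tau)$.

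## I. INTRODUCTION

Low-bit weights make neural networks cheaper to store and run. They are usually trained with STE [2], which evaluates the gradient at rounded weights and applies it to real-valued latent weights. A basic question is whether this procedure finds the best weights that the grid can represent, and at what cost in data.

Ichikawa, Kashiwamura and Sakata [1] analyzed one-pass STE for linear regression in high dimension. Suppose the best real value of a weight lies a fraction $p$ of the way between two levels at distance $\Delta$. Their fixed-point analysis shows that, at a small constant learning rate, weight quantization adds $\sigma_\psi^2\Delta^2p(1-p)$ to the generalization error, where $\sigma_\psi^2$ is the variance of a quantized input. Rounding to the nearest level would add only $\sigma_\psi^2\Delta^2\min(p,1-p)^2$, which is half as much on average over $p$.

A fixed point does not constrain a time-dependent learning rate. Under a decaying rate, noise can carry a latent weight so far from its threshold that the remaining updates cannot bring it back. This freezing favors the nearer level. We find the strongest preference that any schedule can produce, including non-monotone schedules and schedules tuned to the teacher distribution.

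### A. Contribution

- For a teacher with a density, the optimal excess error is asymptotic to $C_\star/\log^2\tau$ (Theorem V.1). The main part is the lower bound over all schedules, which has the exact constant at every bit width and range.
- For a single-valued teacher, as in the experiments of [1], the optimal excess error is $\tau^{-\alpha(p)+o(1)}$ with $\alpha(p)=|1-2p|/\min(p,1-p)^2$ (Theorem V.2).
- Shifting the training grid by $\Delta/2$ gives excess error $O(1/\tau)$ (Theorem V.3). Two STE procedures with the same grid spacing and the same deployed quantizer thus differ exponentially in sample cost.

## II. RELATED WORK

### A. STE Dynamics.

The closest work is [1], from which we take the model and its limiting equation. Li et al. [3] gave convergence bounds with a floor depending on the grid spacing. Oscillation around thresholds was described in [4], [5], and remedies include per-weight freezing and dampening [5]. Eamaz [6] bounds the time-averaged loss of a quantized last layer, relative to the best real one, by a sharp multiple of $\Delta^2$. These results do not determine how closely the last iterate can approach the best quantized model.

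### B. Learning-Rate Schedules.

Schedules for quantization-aware training have been compared empirically [7], [8]. Sakai and Ichikawa [9] bound returns of weights to the sign boundary through cumulative learning rates. Wang and Mahoney [10] optimize schedules for SGD with stochastic rounding. We know of no earlier lower bound on the approach of STE to the quantized optimum that covers all schedules.

### C. Annealing and Gaussian Inequalities.

Our exponent $\alpha(p)$ is a difference of two barrier heights divided by the smaller one. It parallels Catoni's optimal exponent for simulated annealing [11], although that theory does not cover arbitrary STE schedules. Our lower bound uses a weak form of the Gaussian dilation inequalities of Sudakov, Tsirelson and Borell (see [12]), together with reflection coupling [13]. The rescaling in our upper bound is akin to the correspondence between exponential schedules and weight decay [14].

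## III. PROBLEM SETUP

### A. Notation.

Logarithms are natural, and $\Phi$ is the standard normal distribution function. Constants $C$ may change between occurrences. They never depend on the horizon or the schedule.

### B. Data Model and Quantized Predictor.

Samples satisfy $\mathbf x\sim\mathcal N(0,I_d)$ and $y=\mathbf x^\top\mathbf w^*/\sqrt d+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2)$. Teacher coordinates are copies of a variable $w^*$ with $\rho=\mathbb E(w^*)^2<\infty$.

Fix $L\ge1$ and $\omega>0$, and put $\Delta=2\omega/L$. The quantizer $\psi$ rounds to the nearest level $v_k=-\omega+k\Delta$, $0\le k\le L$. Its thresholds are $\theta_k=v_k-\Delta/2$, $1\le k\le L$. The $b$-bit quantizer of [1] has $L=2^b-2$.

Inputs pass through a map $\psi_x$, which is a quantizer of the same type or the identity. The prediction is $\hat y=\psi(\mathbf w)^\top\psi_x(\mathbf x)/\sqrt d$. For $x\sim\mathcal N(0,1)$, define
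$$\kappa_\psi=\mathbb E[x\psi_x(x)],\qquad \sigma_\psi^2=\mathbb E[\psi_x(x)^2],\qquad c=\kappa_\psi w^*/\sigma_\psi^2 .$$
The target $c$ is the best real value of a weight.

### C. Straight-Through Estimator.

At step $n$, STE draws a fresh sample and subtracts $\eta(n/d)(\hat y-y)\psi_x(\mathbf x)/\sqrt d$ from $\mathbf w$. In time $s=n/d$, the high-dimensional description of one coordinate is
$$dw_s=\eta(s)\sigma_\psi^2\,(c-\psi(w_s))\,ds+\eta(s)\sigma_\psi\sqrt{\varepsilon_g(s)}\,dB_s, \tag{1}$$
$$\varepsilon_g(s)=\varepsilon_g^{(0)}+\sigma_\psi^2\,\mathbb E(\psi(w_s)-c)^2 . \tag{2}$$
Here $\varepsilon_g^{(0)}=\sigma^2+\rho(1-\kappa_\psi^2/\sigma_\psi^2)\ge0$. The target $c$, the initial value $w_0\sim\mathcal N(0,1)$ and the Brownian motion $B$ are independent.

This is the equation of [1, Theorem IV.3] with the hard quantizer, no ridge term, and a time-dependent $\eta$. We take it as our model. All results concern (1)–(2), so the limit $d\to\infty$ precedes $\tau\to\infty$.

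**Definition III.1.** Fix any $\bar\eta>0$. A *run of length $\tau$* is a deterministic measurable schedule $\eta:[0,\tau]\to(0,\bar\eta]$ together with a solution of (1)–(2).

Macroscopic quantities are deterministic in this limit, so runs include schedules that react to the current loss or overlaps.

### D. Generalization Metric.

The best quantized model has error $\varepsilon_{\rm opt}=\varepsilon_g^{(0)}+\sigma_\psi^2\mathbb E(\psi(c)-c)^2$. We study
$$\mathcal E=\varepsilon_g(\tau)-\varepsilon_{\rm opt},\qquad \mathcal E^\star(\tau)=\inf_{\text{runs of length }\tau}\mathcal E .$$

**Assumption III.2.** One of the following holds.

- **(D)** The target $c$ has a bounded density $f$ that is continuous at the thresholds, and $\sum_kf(\theta_k)>0$.
- **(S)** The target is the single value $c=v_{k-1}+p\Delta$, with $1\le k\le L$ and $p\in(0,1)\setminus\{1/2\}$.

In both cases $0<\varepsilon_{\rm opt}\le\varepsilon_g(s)\le\varepsilon_{\max}:=\varepsilon_g^{(0)}+\sigma_\psi^2\mathbb E(\omega+|c|)^2$.

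## IV. MICROSCOPIC DYNAMICS

### A. Removing the Mean-Field Coupling.

Given a run, define a new clock and a normalized learning rate by
$$t(s)=\int_0^s\frac{\sigma_\psi^2\Delta^2}{\varepsilon_g(s')}\,ds',\qquad a(t(s))=\frac{\eta(s)\varepsilon_g(s)}{\Delta^2}. \tag{3}$$
Then $a\,dt=\eta\sigma_\psi^2\,ds$ and $a^2dt=\eta^2\sigma_\psi^2\varepsilon_g\,ds/\Delta^2$. Put $T=t(\tau)$ and $\ell=\log T$. Uniformly over runs, $\ell=\log\tau+O(1)$ and $0<a\le\bar a:=\bar\eta\varepsilon_{\max}/\Delta^2$.

Fix $k$, condition on $c=\theta_k+\delta\Delta$, and let $X=(w-\theta_k)/\Delta$. For a standard Brownian motion $W$, Eq. (1) becomes
$$dX_t=-a(t)g_\delta(X_t)\,dt+dM_t,\qquad M_t=\int_0^ta\,dW, \tag{4}$$
where $g_\delta(x)=(\psi(\theta_k+\Delta x)-\theta_k)/\Delta-\delta$. We write
$$\Lambda_{u,t}=\int_u^ta,\qquad V_{u,t}=\int_u^ta^2 .$$

The reduction is reversible. Given $a$, solve (4), compute the error (2) along the solution, and invert (3). This gives a run whenever $a\Delta^2/\varepsilon_{\rm opt}\le\bar\eta$.

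Let $P_k(\delta)=\mathbb P(\delta X_T<0)$ be the probability of ending on the wrong side of $\theta_k$. Summing the identity $(v_k-c)^2-(v_{k-1}-c)^2=2\Delta(\theta_k-c)$ over the thresholds between $c$ and $w_\tau$ gives
$$\mathcal E=2\sigma_\psi^2\Delta^2\sum_{k=1}^L\mathbb E\big[|\delta_k|\,P_k(\delta_k)\big],\qquad \delta_k=\frac{c-\theta_k}{\Delta}. \tag{5}$$

The reflection $w\mapsto-w$ exchanges $(k,-\delta)$ with $(L+1-k,\delta)$. Every statement below for $\delta\ge0$ therefore has a mirror version.

### B. Freezing under an Arbitrary Schedule.

For $0\le\delta<1/2$, put
$$\mu=\tfrac12-\delta,\qquad\nu=\tfrac12+\delta .$$
The function $g_\delta$ is nondecreasing and satisfies $|g_\delta|\le L$. It equals $\mu$ on $(0,1)$, the correct side, and $-\nu$ on $(-1,0)$.

Let $t_*$ be the least $t\in[0,T]$ with $V_{t,T}\le\ell^{-3/2}$. The next two propositions treat weights that visit the threshold after $t_*$ and weights that do not. Their $o(1)$ terms, as $T\to\infty$, are uniform over $0<a\le\bar a$.

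**Proposition IV.1.** Start (4) from $0$ at a time $t_0\in[t_*,T)$. Uniformly in $t_0$:

(a) For fixed $\delta\in(0,1/2)$, $\ \mathbb P(X_T<0)\ge T^{1-\nu^2/\mu^2-o(1)}$.

(b) For fixed $x>0$ and $\delta=x/\ell$, $\ \mathbb P(X_T<0)\ge(1+e^{8x})^{-1}-o(1)$.

The idea is to decompose according to the last visit to the threshold. Staying on one side afterwards is a convex event for the noise, and the events for the two sides are, up to sign, dilates with ratio $\nu/\mu$. An escape of probability $q$ to the correct side thus forces an escape of probability at least about $q^{\nu^2/\mu^2}$ to the wrong side. There are only $T^{1+o(1)}$ opportunities to escape, so these probabilities cannot all be small.

**Proposition IV.2.** Let $F^\pm(\delta)=\mathbb P(\pm X_t>0\text{ for all }t\in[t_*,T])$. For fixed $x>0$ and $\delta=x/\ell$,
$$F^\pm(\delta)-F^\pm(-\delta)=o(1).$$

Thus weights that freeze early cannot distinguish targets just above the threshold from targets just below it. Both proofs are in Appendix II.

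### C. Freezing under Geometric Decay.

For $\mu_*\in(0,1/2]$, consider
$$a(t)=T^{-1/2}e^{-\gamma(t-T/2)_+},\qquad\gamma=\frac{\mu_*^2}{\ell-4\log\ell}. \tag{6}$$

**Proposition IV.3.** Fix $\delta_1\in[\frac12-\mu_*,\frac12)$. For all large $T$, all $t\ge T$ and all $\delta\in[\frac12-\mu_*,\delta_1]$, schedule (6) gives
$$\mathbb P(X_t<0)\le\frac1{1+e^{2\delta/\gamma}}+2e^{-\nu^2/\gamma},\qquad\mathbb P(|X_t|\ge1)\le e^{-1/\gamma}.$$

The proof is in Appendix III.

## V. RESULTS

### A. Teachers with a Density

**Theorem V.1.** Under (D), as $\tau\to\infty$,
$$\mathcal E^\star(\tau)=\frac{C_\star+o(1)}{\log^2\tau},\qquad C_\star=\frac{\pi^2}{192}\,\sigma_\psi^2\Delta^3\sum_{k=1}^Lf(\theta_k).$$
Schedule (6) with $\mu_*=1/2$ attains this asymptotic value.

The constant depends on neither the label noise nor the cap $\bar\eta$. For example, if $c$ is uniform on $[-\omega,\omega]$, then
$$\inf_{\rm runs}\varepsilon_g(\tau)=\varepsilon_g^{(0)}+\frac{\sigma_\psi^2\Delta^2}{12}\left(1+\frac{\pi^2+o(1)}{16\log^2\tau}\right).$$
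Averaging the fixed-point term of [1] over $p$ gives $\sigma_\psi^2\Delta^2/6$. Scheduling therefore gains the full factor of two, but only logarithmically fast.

The function $\mathcal E^\star$ is nonincreasing, because a run can be extended at an arbitrarily small learning rate. Hence the least number of samples per parameter for excess error $\epsilon\to0$ is
$$\exp\big((1+o(1))\sqrt{C_\star/\epsilon}\,\big).$$

### B. Single-Valued Teachers

**Theorem V.2.** Under (S), as $\tau\to\infty$,
$$\mathcal E^\star(\tau)=\tau^{-\alpha(p)+o(1)},\qquad\alpha(p)=\frac{|1-2p|}{\min(p,1-p)^2}.$$
Schedule (6) with $\mu_*=\min(p,1-p)$ attains the exponent.

The fractional position $p$, which sets the error floor in [1], also sets the best possible speed of convergence. For instance, $\alpha(0.45)\approx0.49$ and $\alpha(0.49)\approx0.083$. The lower bound holds even if the schedule is designed with knowledge of $c$.

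### C. Training on a Shifted Grid

Let $\psi^\circ$ round to the nearest point of $\{\theta_1,\dots,\theta_L\}$. Train with $\psi^\circ$ in place of $\psi$ in both (1) and (2), and then deploy $\psi(w_\tau)$.

**Theorem V.3.** Assume (D), and fix $A\ge1$. For every such run with $A^{-1}\le\eta(s)\sqrt\tau\le A$, the deployed model has generalization error $\varepsilon_{\rm opt}+O(1/\tau)$.

STE drives latent weights toward the thresholds of its training quantizer. After the shift, those thresholds are levels of the deployed quantizer, so oscillation no longer changes the deployed value. The obstruction in Theorem V.1 therefore comes from training and deploying on the same grid. Low-precision forward passes alone do not cause it.

The three theorems are proved in Appendix IV.

## VI. CONCLUSION

In the high-dimensional STE dynamics of [1], scheduling can close the gap to the best quantized model. For a teacher with a density, the optimal rate is $C_\star/\log^2\tau$, whereas a half-step shift of the training grid gives $O(1/\tau)$.

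The lower bounds concern the last iterate of the limiting equation, with isotropic inputs, random initialization and a common learning rate. They do not cover iterate averaging, per-weight freezing or pretrained initializations. Bounds for horizons that grow with $d$ are not proved here.

## APPENDIX I: USEFUL LEMMAS

Since $g_\delta$ is bounded, Girsanov's theorem gives a weak solution of (4) whose law is equivalent to that of $X_0+M$. Monotonicity of $g_\delta$ gives pathwise uniqueness. The solution is therefore strong and has the strong Markov property [15, Chapter 5]. Its marginals after the starting time have no atoms, so the values of $g_\delta$ at its jumps are immaterial.

The *two-level process* solves (4) with $\frac12\operatorname{sgn}(x)-\delta$ in place of $g_\delta(x)$. With the same start in $(-1,1)$ and the same noise, it agrees with $X$ until $|X|$ reaches $1$.

For a standard Brownian motion $B$ and $V,m,z>0$, we use
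$$\mathbb P\Big(\sup_{y\le V}|B_y|\ge z\Big)\le2e^{-z^2/(2V)},\qquad\mathbb P\Big(\sup_{y\ge0}(B_y-my)\ge z\Big)=e^{-2mz}. \tag{7}$$
For fixed $t$, the process $M_t-M_u$, with $u$ decreasing, is a Brownian motion in the clock $V_{u,t}$.

**Lemma A.1.**

(i) Suppose $X,X'$ have parameters $\delta\ge\delta'$, agree at time $u$, and then use the same noise. Then $0\le X_t-X'_t\le(\delta-\delta')\Lambda_{u,t}$ for $t\ge u$.

(ii) Let $\mu=\frac12-|\delta|>0$. If $X$ has no zero in $(u,t)$, then
$$|X_t|\le|X_u|+|M_t-M_u|-\mu\Lambda_{u,t}.$$
For every path, $\sup_{t\ge u}|X_t|\le|X_u|+2\sup_{t\ge u}|M_t-M_u|$.

(iii) If $a\le\bar a$ and $\mu$ is bounded away from zero, then $\mathbb E|X_t|\le C$ and
$$\mathbb P(X\text{ has no zero in }[u,t])\le C\Lambda_{u,t}^{-1/2}.$$

*Proof.* For (i), the difference is absolutely continuous. Its derivative is nonnegative when the difference is negative, and is at most $a(\delta-\delta')$ otherwise.

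For (ii), integrate (4) using $\operatorname{sgn}(x)g_\delta(x)\ge\mu$. The second bound follows by starting from the last zero in $[u,t]$, or from $u$ if there is none.

The same argument, with $\Lambda_{u,t}\ge V_{u,t}/\bar a$, gives
$$|X_t|\le|X_0|+\sup_{u\le t}\big(|M_t-M_u|-\mu V_{u,t}/\bar a\big).$$
The right side has bounded mean by (7). The last claim follows from (ii), Markov's inequality and $\mathbb E|M_t-M_u|\le\sqrt{\bar a\Lambda_{u,t}}$. ∎

The next lemma is a weak form of a known inequality. We include a direct proof.

**Lemma A.2 (Gaussian dilation).** Let $G$ be a continuous centered Gaussian process on a compact interval $I$, let $\varphi$ be continuous on $I$, and let $r\ge1$. Then
$$\mathbb P(G>r\varphi\text{ on }I)\ge\mathbb P(G>\varphi\text{ on }I)^{r^2}.$$

*Proof.* Let $\mathsf N$ be a finite-dimensional standard Gaussian measure, and let $K$ be closed and convex with $\mathsf N(K)>0$. Let $m\in K$ be the mean of $\mathsf N$ conditioned on $K$. For real $z$, Jensen's inequality gives
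$$\mathsf N(K+zm)=\int_Ke^{-z\langle m,x\rangle-z^2|m|^2/2}\,d\mathsf N(x)\ge\mathsf N(K)\,e^{-(z+z^2/2)|m|^2}.$$
Taking $z=-1$ yields $e^{-|m|^2/2}\ge\mathsf N(K)$. Convexity gives $K+(r-1)m\subseteq rK$, so taking $z=r-1$ yields
$$\mathsf N(rK)\ge\mathsf N(K)\,e^{-(r^2-1)|m|^2/2}\ge\mathsf N(K)^{r^2}.$$
This proves the lemma with non-strict inequalities at finitely many times. Exhausting a countable dense set extends it to $I$. For strict inequalities, apply this version to $\varphi+\epsilon$ and let $\epsilon\downarrow0$. ∎

**Lemma A.3 (Anti-concentration).** Let $g\ge1/4$ be constant apart from upward unit jumps at $1,\dots,L'$, where $0\le L'\le L$. Let $Z$ solve $dZ=-a\,g(Z)\,dt+dM$ on $[t_0,T]$. There is a function $\chi$, depending only on $L$, with $\chi(y)\to0$ as $y\downarrow0$, such that for $0<\epsilon<1$,
$$\mathbb P(0<Z_T\le\epsilon)\le\chi\big(\epsilon/\sqrt{V_{t_0,T}}\big).$$
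If $Z_{t_0}$ has a density bounded by $A$, this probability is also at most $\chi(A\epsilon)$.

*Proof.* Replace the jump at each $j$ by a linear ramp on $[j,j+\epsilon']$, with $\epsilon'\le\epsilon$. By Girsanov's theorem, the relative entropy of the original path law with respect to the new one is at most $\frac12\sum_j\int\mathbb P(Z_t\in[j,j+\epsilon'])\,dt$. This vanishes as $\epsilon'\downarrow0$, so it suffices to treat the ramped drift.

*Backward flow.* The map $Z_{t_0}\mapsto Z_T$ is now an increasing homeomorphism. Put $U=T-t_0$, $\hat a(u)=a(T-u)$ and $N_u=M_{T-u}-M_T$. The inverse map is $z\mapsto Y_U^z$, where
$$dY^z=\hat a\,g(Y^z)\,du+dN,\qquad Y^z_0=z.$$
Thus $\mathbb P(0<Z_T\le\epsilon)=\mathbb P(Z_{t_0}\le Y_U^\epsilon)-\mathbb P(Z_{t_0}\le Y_U^0)$.

Since $Z_{t_0}$ is independent of $N$, this depends only on the separate laws of the two backward processes. Let $Y'=Y^0$. Let $Y$ start at $\epsilon$, use the noise $-N$ until it meets $Y'$, and equal $Y'$ afterwards. Then
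$$\mathbb P(0<Z_T\le\epsilon)=\mathbb P(Y'_U<Z_{t_0}\le Y_U). \tag{8}$$

*Growth of the gap.* Fix $u$ before the meeting time, and put $m=\epsilon+\max_{[0,u]}(-N)$. We have
$$Y_u-Y'_u=\epsilon-2N_u+\sum_jJ_j,\qquad0\le J_j\le\int_0^u\hat a\,\mathbf 1\{Y>j,\ Y'<j+\epsilon\},$$
where $J_j$ is the contribution of ramp $j$. Let $G_j=\sum_{i\le j}J_i$, with $G_0=0$.

Suppose $J_j>0$, and let $u_j$ be the first time at which $Y=j$. Only lower ramps have contributed by then, so $Y'_{u_j}\ge j-\epsilon+2N_{u_j}-G_{j-1}$. For $u'\in[u_j,u]$, the bound $g\ge1/4$ gives
$$Y'_{u'}\ge j-\epsilon+N_{u_j}+N_{u'}-G_{j-1}+\tfrac14\int_{u_j}^{u'}\hat a\ \ge\ j+\epsilon-2m-G_{j-1}+\tfrac14\int_{u_j}^{u'}\hat a .$$
Hence $J_j\le4(2m+G_{j-1})$, that is, $2m+G_j\le5(2m+G_{j-1})$. By induction, $2m+\sum_jJ_j\le2\cdot5^Lm$. Since the gap is positive, we obtain
$$N_u<5^Lm,\qquad Y_u-Y'_u\le2\cdot5^Lm. \tag{9}$$

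*Scaling.* Write $N_u=\epsilon B_{V_{T-u,T}/\epsilon^2}$ for a standard Brownian motion $B$, and define
$$\zeta=\inf\Big\{y:B_y\ge5^L\big(1+\max_{[0,y]}(-B)\big)\Big\},\qquad\Xi=2\cdot5^L\big(1+\max_{[0,\zeta]}(-B)\big).$$
For each integer $i\ge0$, after first hitting $-2^i$, the motion reaches $5^L(1+2^{i+1})$ before $-2^{i+1}$ with probability at least $(2+3\cdot5^L)^{-1}$. These trials are independent, so $\zeta$ and $\Xi$ are almost surely finite.

By (9), $Y_U>Y'_U$ implies $\zeta>V_{t_0,T}/\epsilon^2$ and $Y_U-Y'_U\le\epsilon\Xi$. Both claims follow from (8) with $\chi(y)=\mathbb P(\zeta>y^{-2})+\mathbb E\min(1,y\Xi)$. ∎

## APPENDIX II: PROOF OF THE BOUNDS FOR ARBITRARY SCHEDULES

### A. Proof of Proposition IV.1

By Lemma A.1(ii) and (7), $|X|$ reaches $1$ with probability at most $2e^{-\ell^{3/2}/8}$. This is smaller than every power of $1/T$, so we may replace $X$ by the two-level process. Set
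$$Q=\mathbb P(X_T<0),\quad r=\nu/\mu,\quad n=\lceil T\ell^4\rceil,\quad\epsilon=\ell^{-2},\quad R=(1+\epsilon)^2r^2 .$$

*Last-zero decomposition.* Divide $[t_0,T]$ into $n$ equal intervals with endpoints $t_0<\dots<t_n$. Each has length at most $\epsilon^2$. Let $E_j^\pm$ be the event that $X$ has a zero in $[t_{j-1},t_j)$ and $\pm X>0$ on $[t_j,T]$. These events specify the interval of the last zero and the final sign. Therefore
$$\sum_j\mathbb P(E_j^-)=Q,\qquad\sum_j\mathbb P(E_j^+)=1-Q .$$

*Comparison of the two sides.* Let $\mathbb P_j$ be the path law with the drift switched off on $[t_{j-1},t_j]$. Under $\mathbb P_j$, condition on the first zero in $[t_{j-1},t_j)$ occurring at $u$, and put $G_t=M_t-M_u$. This is a centered Gaussian process, and the events become
$$E_j^+=\{G_t>\mu\Lambda_{t_j,t}\ \ \forall t\in[t_j,T]\},\qquad E_j^-=\{-G_t>r\mu\Lambda_{t_j,t}\ \ \forall t\in[t_j,T]\}.$$
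If there is no such zero, both events fail. Lemma A.2, the symmetry of $G$ and Jensen's inequality give
$$\mathbb P_j(E_j^-)\ge\mathbb P_j(E_j^+)^{r^2}. \tag{10}$$

*Restoring the drift.* The laws $\mathbb P$ and $\mathbb P_j$ differ by a drift of $W$ that is bounded by $1$ and acts for time at most $\epsilon^2$. The Girsanov density in either direction has $L^q$ norm at most $e^{(q-1)\epsilon^2/2}$. Hölder's inequality with $q=1+1/\epsilon$ gives, for every event $E$,
$$\mathbb P(E)\ge\big(e^{-\epsilon/2}\,\mathbb P_j(E)\big)^{1+\epsilon},$$
and the same inequality with the two laws exchanged. Combining these with (10) yields $\mathbb P(E_j^-)\ge(e^{-\epsilon}\mathbb P(E_j^+))^R$. Summing over $j$ and using convexity,
$$Q\ge n^{1-R}e^{-\epsilon R}(1-Q)^R. \tag{11}$$

For (a), either $Q\ge1/2$, or (11) gives $Q\ge T^{1-r^2-o(1)}$.

For (b), we have $R=1+8x/\ell+O(\ell^{-2})$, so $n^{1-R}\to e^{-8x}$. Also $y^R\to y$ uniformly on $[0,1]$. Thus (11) gives $Q\ge e^{-8x}(1-Q)-o(1)$, which is the claim. ∎

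### B. Proof of Proposition IV.2

We treat $F^+$. The statement for $F^-$ is its mirror version. Lemma A.1(i) gives $F^+(\delta)\ge F^+(-\delta)$, so only an upper bound on the difference is needed.

Fix $K>1$ and take $T$ large enough that $\delta\le1/4$. If $\Lambda_{t_*,T}>K$, Lemma A.1(iii) gives $F^+(\delta)\le CK^{-1/2}$. Assume from now on that $\Lambda_{t_*,T}\le K$.

*Coupling.* Let $X,X'$ have parameters $\delta,-\delta$ and the same initial value. If $\Lambda_{0,t_*}\le K$, give them the same noise throughout.

Otherwise choose $u$ with $\Lambda_{u,t_*}=K$. Use the same noise up to $u$, so that $X_u\ge X'_u$. Then use opposite noises until the processes meet, and the same noise afterwards. Let $M$ be the noise of $X$.

Between $u$ and the meeting time, $D=\max(X,-X')$ is positive. Both $X$ and $-X'$ have noise $dM$, and each has drift at most $-a/4$ when positive. Hence $D-M$ is absolutely continuous, with derivative at most $-a/4$ almost everywhere. Failure to meet by $t_*$ therefore implies
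$$|X_u|+|X'_u|+|M_{t_*}-M_u|\ge K/4 .$$
This has probability at most $CK^{-1/2}$, by Lemma A.1(iii) and Markov's inequality.

In both cases, outside an event of that probability, Lemma A.1(i) gives $0\le X-X'\le\epsilon:=4K\delta$ on $[t_*,T]$. Consequently,
$$F^+(\delta)-F^+(-\delta)\le CK^{-1/2}+\mathbb P(\mathcal G),\qquad\mathcal G=\Big\{0<\min_{[t_*,T]}X\le\epsilon\Big\}.$$

*Near misses.* Let $S$ be the first time in $[t_*,T]$ with $X_S\le\epsilon$. On $\mathcal G$ we have $0<X_t\le\epsilon+M_t-M_S$ for $t\in[S,T]$. The martingale on the right reaches $K\epsilon$ before $0$ with probability at most $1/K$.

On $\mathcal G$, the process $X$ also agrees with the process $Z$ of Lemma A.3 started from $X_{t_*}$, with $g(y)=g_\delta(y)$ for $y>0$ and $g(y)=\mu$ otherwise. Thus
$$\mathbb P(\mathcal G)\le1/K+\mathbb P(0<Z_T\le K\epsilon).$$
If $t_*>0$, then $V_{t_*,T}=\ell^{-3/2}$ and $K\epsilon/\sqrt{V_{t_*,T}}=4K^2x\ell^{-1/4}\to0$. If $t_*=0$, then $Z_0$ has a fixed Gaussian density and $K\epsilon\to0$. In either case, Lemma A.3 shows that the last probability vanishes uniformly in $a$. Let $T\to\infty$ and then $K\to\infty$. ∎

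## APPENDIX III: PROOF OF THE BOUND FOR GEOMETRIC DECAY

We prove Proposition IV.3. Here $\frac12-\delta_1\le\mu\le\mu_*$, $\nu\le1$ and $1/\gamma=O(\ell)$. Put $Y_u=X_{T/2+u}/a(T/2+u)$.

*Constant phase.* We have $\Lambda_{0,T/2}=\sqrt T/2$ and $V_{0,T/2}=1/2$. By Lemma A.1(ii), $X$ has a zero in $[0,T/2]$ except with probability $e^{-T/C}$. If $z$ is the last such zero and $Y_0<0$, then
$$-Y_0\le W_z-W_{T/2}-\nu(T/2-z).$$
An analogous bound holds on the positive side. By (7), for $y>0$,
$$\mathbb P(Y_0<-y)\le e^{-2\nu y}+e^{-T/C},\qquad\mathbb P(Y_0>y)\le e^{-2\mu y}+e^{-T/C}. \tag{12}$$
Since $V_{T/2,\infty}=1/(2\gamma T)$, Lemma A.1(ii), (7) and (12) give
$$\mathbb P\Big(\sup_{t\ge T/2}|X_t|\ge1\Big)\le e^{-\sqrt T/C}.$$
This proves the second claim and lets us use the two-level process after $T/2$.

*Decay phase.* The rescaled process is now time-homogeneous:
$$dY=\big(\gamma Y-\tfrac12\operatorname{sgn}Y+\delta\big)\,du+dW .$$
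Its scale density is $h(y)=\exp(|y|-2\delta y-\gamma y^2)$. With $H(y)=\int_y^\infty h\big/\int_{\mathbb R}h$, the process $H(Y_u)$ is a bounded martingale. Completing squares gives
$$\int_0^\infty h=\sqrt{\pi/\gamma}\;e^{\mu^2/\gamma}\,\Phi\big(\mu\sqrt{2/\gamma}\big),\qquad\int_{-\infty}^0h=\sqrt{\pi/\gamma}\;e^{\nu^2/\gamma}\,\Phi\big(\nu\sqrt{2/\gamma}\big).$$
Since $\nu^2-\mu^2=2\delta$, we get $H(0)\le(1+e^{2\delta/\gamma})^{-1}$. Using (12) on the negative half-line,
$$\mathbb EH(Y_0)=\frac{\int\mathbb P(Y_0<y)h(y)\,dy}{\int h}\le\frac1{1+e^{2\delta/\gamma}}+e^{-\nu^2/\gamma}+e^{-T/C}. \tag{13}$$

*Direction of escape.* Let $y_*=3/\gamma$, and let $\zeta$ be the first time with $|Y|\ge y_*$. The Gaussian tail bound gives
$$1-H(-y_*)\le e^{-4/\gamma},\qquad H(y_*)/H(0)\le e^{-4/\gamma}.$$
By optional stopping, $\mathbb P(Y_\zeta\le-y_*)\le\mathbb EH(Y_0)+e^{-4/\gamma}$. Likewise, the probability of ever returning to $0$ from $[y_*,\infty)$ is at most $e^{-4/\gamma}$.

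*Time of escape.* The Green function formula for a one-dimensional diffusion [15, §5.5] gives, from any starting point,
$$\mathbb E\zeta\le2\int_{-y_*}^{y_*}\frac1{h(z)}\min\left(\int_{-y_*}^zh,\ \int_z^{y_*}h\right)dz .$$
If $z\le-\nu/\gamma$ or $z\ge\mu/\gamma$, monotonicity of $h$ on that tail bounds the minimum by $2y_*h(z)$. Between these points, $h(z)\ge1$ and $\sup_{y\ge z}h(y)\le\max(h(z),e^{\mu^2/\gamma})$. Therefore
$$\mathbb E\zeta\le8y_*^2e^{\mu^2/\gamma}\le72\gamma^{-2}\,T/\ell^4\le CT/\ell^2 .$$
Markov's inequality and the Markov property then give $\mathbb P(\zeta>T/2)\le e^{-\ell^2/C}$.

If $X_t<0$ for some $t\ge T$, then $\zeta>T/2$, or the exit was downward, or $Y$ returned to $0$ after an upward exit. Add these bounds and use (13). Apart from the first two terms of (13), all terms are $o(e^{-\nu^2/\gamma})$. ∎

## APPENDIX IV: PROOF OF THE MAIN THEOREMS

### A. Proof of Theorem V.1

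*Lower bound.* Take any sequence of runs with $\tau\to\infty$. Fix $k$ and $x>0$, and put $\delta=x/\ell$ and $q=(1+e^{8x})^{-1}$. Apply the strong Markov property at the first zero in $[t_*,T]$. Proposition IV.1(b) and its mirror version give
$$P_k(\pm\delta)\ge F^\mp(\pm\delta)+q\,\big(1-F^+(\pm\delta)-F^-(\pm\delta)\big)-o(1).$$
Add the two inequalities and use Proposition IV.2. With $F=F^+(\delta)+F^-(\delta)$, and since $2q\le1$,
$$P_k(\delta)+P_k(-\delta)\ge F+2q(1-F)-o(1)\ge2q-o(1).$$
The variable $\delta_k$ has density $\Delta f(\theta_k+\Delta\delta)$. Substituting $\delta=x/\ell$ in (5) and applying Fatou's lemma gives
$$\liminf\ell^2\mathcal E\ge4\sigma_\psi^2\Delta^3\sum_kf(\theta_k)\int_0^\infty\frac{x\,dx}{1+e^{8x}}=C_\star,$$
because the integral equals $\pi^2/768$. Finally, $\ell=\log\tau+O(1)$.

*Upper bound.* Use (6) with $\mu_*=1/2$ and $T=\sigma_\psi^2\Delta^2\tau/\varepsilon_{\max}$. For large $\tau$, inverting (3) gives a run of length $\tau$ that ends at a normalized time $t\ge T$. We evaluate $P_k$ at that time.

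Apply Proposition IV.3 with $\delta_1=1/4$. For $|\delta|>1/4$, Lemma A.1(i) bounds $P_k(\delta)$ by its value at $\operatorname{sgn}(\delta)/4$. Since $e^{-1/(4\gamma)}=\ell^4/T$, we obtain for all $\delta$
$$P_k(\delta)\le\frac1{1+e^{2|\delta|/\gamma}}+\frac{3\ell^4}{T}.$$
Insert this in (5). The second term contributes $O(\ell^4/T)$, because $\mathbb E|c|<\infty$. As $2/\gamma=(8+o(1))\ell$, dominated convergence shows that the first contributes $(C_\star+o(1))/\ell^2$. ∎

### B. Proof of Theorem V.2

By reflection, assume $\delta=p-\frac12>0$. Then $\alpha(p)=2\delta/\mu^2=\nu^2/\mu^2-1$.

*Upper bound.* Use the construction above with $\mu_*=\mu$ and $\delta_1=\delta$. Ending on the wrong side of any threshold other than $\theta_k$ requires $|X|\ge1$. Since $2\delta\le\nu^2\le1$, Proposition IV.3 and (5) give
$$\mathcal E\le Ce^{-2\delta/\gamma}=C(\ell^4/T)^{\alpha(p)}.$$

*Lower bound.* By (5), it suffices to show $\mathbb P(X_T<0)\ge T^{-\alpha(p)-o(1)}$. One of the following three events has probability at least $1/3$.

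*Case 1: $X$ has a zero in $[t_*,T]$.* Apply the strong Markov property and Proposition IV.1(a).

*Case 2: $X$ has no zero in $[0,T]$.* Lemma A.1(iii) forces $\Lambda_{0,T}\le C$. We have $X_T\le X_0+L\Lambda_{0,T}+M_T$, where $X_0$ has a fixed Gaussian law and $M_T$ is independent and symmetric. Thus $\mathbb P(X_T<0)\ge1/C$.

*Case 3: the last zero $z$ precedes $t_*$.* Write $M_T-M_u=B_{V_{u,T}}$ for a standard Brownian motion $B$. With probability $1-o(1)$,
$$|B_y|<\mu y/\bar a\quad\text{for all }y\ge\ell,\qquad|B_y|\le\sqrt y\,\log\ell\quad\text{for all }y\in[\ell^{-3/2},\ell].$$
The first bound follows from $B_y/y\to0$. The second follows from (7) on $O(\log\ell)$ dyadic intervals.

By Lemma A.1(ii), $\mu V_{z,T}/\bar a\le\mu\Lambda_{z,T}\le|B_{V_{z,T}}|$. Also $V_{z,T}\ge\ell^{-3/2}$. Hence, with probability at least $1/4$, $X$ has a zero in the closed deterministic set
$$\big\{u\le t_*:\ \mu\Lambda_{u,T}\le\sqrt{V_{u,T}}\,\log\ell\big\}.$$
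From a zero at such a time $u$, we have $X_T\le L\Lambda_{u,T}+M_T-M_u$. The strong Markov property at the first such zero gives
$$\mathbb P(X_T<0)\ge\tfrac14\,\Phi(-L\mu^{-1}\log\ell)=T^{-o(1)}.\qquad∎$$

### C. Proof of Theorem V.3

Under (D), the error of $\psi^\circ(w)$ also lies between two positive constants. The time change (3) therefore applies and gives $C^{-1}\le T/\tau\le C$ and $C^{-1}\le a\sqrt T\le C$. Eq. (5) still gives the excess error of the deployed model.

Fix $k$ and $\delta>0$. Since $\psi^\circ(w)\le\theta_k$ for $w<\theta_k+\Delta/2$, the drift of $X$ is at least $a\delta$ whenever $X<1/2$. If $X_T<0$, one of two things happened.

First, $X$ may have stayed below $1/2$. Then $X_0+M_T<-\delta\Lambda_{0,T}\le-\delta\sqrt T/C$, and the left side is Gaussian with bounded mean and variance.

Otherwise, let $u$ be the last time with $X_u=1/2$. Then $M_u-M_T-\delta\Lambda_{u,T}\ge1/2$. Since $\Lambda_{u,T}\ge\sqrt T\,V_{u,T}/C$, (7) bounds the probability of this event by $e^{-\delta\sqrt T/C}$.

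Together with the mirror case, this gives $P_k(\delta)\le Ce^{-|\delta|\sqrt T/C}$ for all $\delta$. Because $f$ is bounded, (5) yields
$$\mathcal E\le C\int_{\mathbb R}|\delta|\,e^{-|\delta|\sqrt T/C}\,d\delta=O(1/\tau).\qquad∎$$
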